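# The Price of Pure Differential Privacy for Online Comparison Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of making a noise-free online algorithm differentially private with as little error as possible. The algorithms are *comparison automata*: noise-free DiP automata with any number of storage variables, finitely many output symbols, and thresholds read from the input stream. A mechanism has error $\alpha$ if, with probability $3/4$, it gives the exact answer for some stream within $\alpha$ of the true one. For $\epsilon\le1$, let $\mathrm{OPT}$ be the least error of any online $\epsilon$-differentially private mechanism on streams of known length $n$.

For every fixed automaton we construct a mechanism with error $O((\mathrm{OPT}+1/\epsilon)\log n)$ that uses polynomially many operations on reals. For output-distinct automata we show that $\mathrm{OPT}$ is $O(1/\epsilon)$, $\Theta(\log n/\epsilon)$, or $\Theta(n^c/\epsilon)$ for a rational $c\in(0,1]$. The case and the exponent are computable from the automaton, and every such rational occurs.

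## 1 Introduction

A differentially private algorithm usually starts as a deterministic one. Its designer adds noise and then tries to prove privacy. Chadha, Sistla, Viswanathan and Bhusal [4, 5] automated the last step for *DiP automata*, which read a stream of query answers and compare noisy values with stored ones. For output-distinct, strongly feasible automata, they showed that privacy amounts to the absence of four patterns, such as leaking cycles.

A negative verdict condemns only one way of adding noise. It does not say whether the underlying task can be done privately. Indeed, one of the rejected examples in [5] is repaired there by hand, by resampling a threshold. Synthesis tools [14, 16] search for such repairs, but a failed search proves nothing.

This paper studies the question behind both verification and synthesis: *given the noise-free algorithm, how accurately can any private online mechanism imitate it?*

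**Contributions.** We work with noise-free DiP automata that have finitely many output symbols and read their thresholds from the stream. Privacy is pure, and the stream length $n$ is known. To each automaton we attach a combinatorial quantity $\lambda(n)$, which counts the output decisions that an adversary can make ambiguous per unit of perturbation. For constant failure probability and $\epsilon\le1$, we prove the following.

1. The optimal error lies between $\lambda(n)/(5\epsilon)-1/2$ and $O((\lambda(n)+1)\log n/\epsilon)$ (Theorems 3 and 8). This holds with or without output distinction. For a fixed automaton, the mechanism uses polynomially many operations on reals.
2. For output-distinct automata, the optimal error is $O(1/\epsilon)$, $\Theta(\log n/\epsilon)$, or $\Theta(n^c/\epsilon)$ with $c\in(0,1]$ rational. An algorithm finds the case and the exponent (Theorem 9).
3. Every rational $c\in(0,1]$ occurs (Theorem 15).

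For output-distinct automata, it is therefore decidable whether *there exists* a private online mechanism with logarithmic error. The answer can be surprising. Example 1 has leaking cycles and exponentially many outputs, yet its optimal error has the same order as that of the Sparse Vector Technique.

**Organization.** Sections 2 and 3 fix the model, and Section 4 defines $\lambda$. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats output-distinct automata, and Section 8 realizes all exponents. Sections 9–11 cover related work, restrictions and conclusions.

## 2 Preliminaries

**Sequences.** We write $b_{i..j}$ for $b_i\cdots b_j$, and $\|\cdot\|$ for the maximum norm. Two real words are *within $r$* if they have equal length and distance at most $r$.

**Differential privacy.** An *online mechanism* $M$ with horizon $n$ reads $a\in\mathbb R^n$ one entry at a time. After each entry it writes a random symbol of a finite alphabet $\Gamma$. Let $M(a)(\gamma)$ be the probability that it writes $\gamma\in\Gamma^n$. As in [5], $M$ is *$\epsilon$-differentially private* if $M(a)(\gamma)\le e^\epsilon M(a')(\gamma)$ whenever $\|a-a'\|\le1$. For arbitrary $a,a'$ this gives

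$$M(a)(\gamma)\le e^{\epsilon(\|a-a'\|+1)}M(a')(\gamma).\tag{1}$$

Throughout, $n\ge2$, $0<\epsilon\le1$ and $0<\beta\le1/4$.

**Max-plus automata.** A *max-plus automaton* is a nondeterministic finite automaton with weights in $\mathbb N$. It maps a word to the largest total weight of an accepting run.

**Fact** (Colcombet, Daviaud and Zuleger [6]). *Let a max-plus automaton compute $f:\Sigma^*\to\mathbb N$, and put $\ell(H)=\sup\{|w|:f(w)\le H\}$. Either $\ell(H)=\infty$ for some $H$, or $\ell(H)=\Theta(H^\theta)$ for a rational $\theta\ge1$. The case and $\theta$ are computable.*

We write $\theta=\infty$ in the first case.

## 3 Comparison Automata

### 3.1 Syntax

**Definition 1.** A *comparison automaton* $\mathcal A$ has a finite set $Q$ of states, an initial state, a finite output alphabet $\Gamma$, and $k\ge1$ variables. A transition consists of a source, a guard, a target, an output symbol, and a set of variables to assign. A *guard* is a satisfiable, possibly empty, conjunction of atoms $\mathsf{in}<x$ and $\mathsf{in}\ge x$. Distinct transitions with the same source have contradictory guards. There is a state $\mathsf{halt}$ without outgoing transitions, and a symbol $\sharp\in\Gamma$ that no transition outputs.

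The automaton is *output-distinct* if distinct transitions with the same source have distinct outputs.

### 3.2 Semantics

A *configuration* is a state with a partial valuation of the variables. In the initial configuration $\kappa_0$, no variable is defined. An atom on an undefined variable is false.

On reading a value $\mathsf{in}$, the automaton takes the transition whose guard holds, writes its output, and stores $\mathsf{in}$ in the assigned variables. If no guard holds, it writes $\sharp$ and moves to $\mathsf{halt}$. Let $\kappa u$ be the configuration reached from $\kappa$ on the word $u$, and let $\mathcal A(u)$ be the output on $u$ from $\kappa_0$. These definitions make sense over any linear order, and increasing maps preserve runs.

**Definition 2.** A mechanism $M$ is *$(\alpha,\beta)$-accurate* for $\mathcal A$ if, for every $a\in\mathbb R^n$, with probability at least $1-\beta$ it outputs $\mathcal A(b)$ for some $b$ within $\alpha$ of $a$. We write $\mathrm{err}(n,\epsilon,\beta)$ for the infimum of such $\alpha$ over all online $\epsilon$-differentially private mechanisms.

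This is the usual kind of guarantee for the Sparse Vector Technique [7]. Our lower bounds use accuracy only on inputs whose whole $\alpha$-neighbourhood has the same output. They therefore also hold for the weaker distance-to-disagreement definition of [1]. Implied constants may depend on $\mathcal A$.

**Example 1.** The automaton *Records* stores its first input in both $\mathsf{lo}$ and $\mathsf{hi}$. Afterwards:

- if $\mathsf{in}<\mathsf{lo}$, it outputs $\downarrow$ and updates $\mathsf{lo}$;
- if $\mathsf{in}\ge\mathsf{lo}\wedge\mathsf{in}\ge\mathsf{hi}$, it outputs $\uparrow$ and updates $\mathsf{hi}$;
- otherwise it halts.

Both loops are leaking cycles. By [5], no choice of Laplace parameters for its states yields a differentially private DiP automaton.

A word is *tie-free from $\kappa$* if each letter differs from all values stored when it is read. Unless stated otherwise, configurations and tie-free words are over $\mathbb Z$, and words start from $\kappa_0$.

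**Lemma 1.**

(a) *For every $\kappa$ and real word $y$, one can choose, letter by letter, a word that is tie-free from $\kappa$ and within $k$ of $y$.*

(b) *If $b$ is tie-free and $\|a-b\|<1/2$, then $\mathcal A(a)=\mathcal A(b)$.*

(c) *If an integer word $b$ satisfies all guards along a sequence of transitions strictly, then so does a tie-free word $b'$ with $0\le b'_i-(k+1)b_i\le k$.*

*Proof.* Among any $k+1$ integers, one is not stored. This gives (a) and (c). For (b), every comparison made on $b$ is between distinct integers, and so has the same result on $a$. ∎

We fix one rule for (a), and call the result the *greedy word* for $y$.

## 4 Forks and Rank

**Definition 3.** Let $r\ge1$ be an integer. An *$r$-fork* from $\kappa$ is a pair $(u,v)$ of words, tie-free from $\kappa$ and within $r$, whose outputs differ in the last position only. The *rank* of $\kappa$ with $m$ steps left is

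$$R_r(\kappa,m)=\max_{(u,v)}\Big(1+\min\{R_r(\kappa u,m-|u|),\,R_r(\kappa v,m-|v|)\}\Big).$$

The maximum is over $r$-forks of length at most $m$, and is $0$ if there are none. Put

$$s(n,r)=R_r(\kappa_0,n)\le n,\qquad \lambda(n)=\max_{r\ge1}\ s(n,r)/r.$$

A word $w$, tie-free from $\kappa$ and of length at most $m$, *keeps the rank* if $R_r(\kappa w,m-|w|)=R_r(\kappa,m)$.

**Lemma 2.** (a) *The rank never increases along a tie-free word.* (b) *Two words from $\kappa$ that keep the rank and are within $r$ have the same output.*

*Proof.* If $(u,v)$ is a fork from $\kappa w$, then $(wu,wv)$ is a fork from $\kappa$. This proves (a). If (b) failed, cutting both words at the first output difference would give a fork. By (a), both of its sides keep the rank, so $R_r(\kappa,m)\ge R_r(\kappa,m)+1$. ∎

**Example 2.** Take an $r$-fork of *Records* in which neither side halts. At its last step, one side reads a value below its $\mathsf{lo}$, and the other reads a value above its $\mathsf{hi}$. On the first side, $\mathsf{hi}-\mathsf{lo}\le2r$ just before this step. But on a tie-free word, $\mathsf{hi}-\mathsf{lo}$ grows at every loop step. Such a fork therefore ends by time $2r+2$. Hence $s(n,r)\le2r+3$ and $\lambda(n)\le5$.

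## 5 Small Rank Gives an Accurate Private Mechanism

**Theorem 3.** *For every comparison automaton,*

$$\mathrm{err}(n,\epsilon,\beta)=O\big((\lambda(n)+1)\log(n/\beta)/\epsilon\big).$$

*For a fixed automaton, this bound is attained with $\mathrm{poly}(n/\beta)$ operations on reals, counting sampling, rounding and exponentiation as single operations.*

The mechanism is a mixture. Its main component, the *tracker*, is accurate but only approximately private. The remaining components, the *explorers*, work at growing radii. Each explorer absorbs the privacy defect of the preceding component.

### 5.1 Consistent covers

A prefix-closed set of tie-free words is *$r$-consistent* if any two of its words that are within $r$ have the same output. Let $\chi(n,r)$ be the least number of $r$-consistent sets that cover all tie-free words of length $n$. Such sets also cover all shorter tie-free words. Put

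$$\mu=\max\Big\{\ln|\Gamma|,\ \sup_{r\ge1}\frac{\ln\chi(n,r)}r\Big\}.$$

**Lemma 4.** $\mu=O(1+\lambda(n)\log n)$.

*Proof.* Grouping words by output gives $\chi(n,r)\le|\Gamma|^n$, which settles $r>8n$. Let $r\le8n$. The *record* of a tie-free word $b$ lists the times $t$ at which $R_r(\kappa_0b_{1..t},n-t)$ decreases. For each such time it also gives:

- the output and the new state;
- for each defined variable, the position of its last assignment and its value modulo $r+1$.

For a list $e$ of at most $s(n,r)$ such entries, let $C_e$ contain the tie-free words $b$ whose record is the part of $e$ up to time $|b|$. These sets are prefix-closed and form a cover. There are $n^{O(s(n,r))}$ of them.

Suppose $b,b'\in C_e$ are within $r$. At a listed time, corresponding stored values differ by at most $r$ and are congruent modulo $r+1$. So the two configurations coincide, as do the outputs. From the start, and from each listed time, both words keep the rank until just before the next listed time. Lemma 2(b) gives $\mathcal A(b)=\mathcal A(b')$. ∎

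### 5.2 The tracker

Let $s=s(n,6k)$ and $N=|\Gamma||Q|(11kn)^k$. Fix $\Lambda\ge(s+1)\ln(32nN/\beta)$ and $0<\sigma\le1/\Lambda$. Put $\tau=(s+1)/\Lambda$ and $\varphi(z)=\min(1,e^{-z})$.

All components run on $y=\sigma a$, so adjacent inputs satisfy $\|y-y'\|\le\sigma\le1$. To *give up* means to write $\sharp$ at this and all later steps. Define

$$S_\rho(y)=\{\mathcal A(b)\,\sharp^{\,n-t}: 0\le t\le n,\ b\text{ tie-free and within }\rho\text{ of }y_{1..t}\}.$$

We will use the following bound, valid for $\ell\ge1$:

$$\frac{e^{\Lambda\sigma}-1}{e^{\Lambda\ell}-1}\le4\Lambda\sigma e^{-\Lambda\ell}.\tag{2}$$

The tracker $M_0$ draws $Z\in[k,2k]$ once, with density proportional to $e^{\Lambda z}$. It maintains a *checkpoint* $(t_0,\kappa)$, initially $(0,\kappa_0)$.

At time $t$, a *drop* is a word $w$ of length $t-t_0$, tie-free from $\kappa$, that does not keep the rank $R_{6k}(\kappa,n-t_0)$ although all its proper prefixes do. Its *outcome* is the pair of its last output and $\kappa w$. For an outcome $x$, let $d(x)$ be the least distance from $y_{t_0+1..t}$ to a drop with that outcome. Put $d=\min\{3k,\min_xd(x)\}$. The tracker proceeds as follows.

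1. Raise an *alarm* with probability $\varphi((d-Z)/\tau)$.
2. If there is no alarm, write the last output of the greedy word for $y_{t_0+1..t}$ from $\kappa$.
3. If there is an alarm, make a weighted random choice. Giving up has weight $N$, and an outcome $x$ has weight
$$W(x)=\max\{0,\ e^{(6k-Z-d(x))/\tau}-1\}.$$
If $x=(o,\kappa')$ is chosen, write $o$ and move the checkpoint to $(t,\kappa')$.

**Lemma 5.** *With probability at least $1-\beta/2$, the tracker outputs $\mathcal A(b)$ for some $b$ within $5k$ of $y$. For adjacent $y,y'$ and all $\gamma$,*

$$M_0(y)(\gamma)\le e^{5\Lambda\sigma}M_0(y')(\gamma)+4\Lambda\sigma e^{-\Lambda k}\,\mathbf 1[\gamma\in S_{5k}(y)].$$

*Proof. Invariant.* A step without an alarm has $d>Z\ge k$, so the greedy word is not a drop. The greedy word therefore keeps the rank from a checkpoint until just before the next alarm.

A chosen outcome comes from a drop $w$ at distance less than $5k$ from the input. Without its last letter, $w$ keeps the rank and is within $6k$ of the greedy word. By Lemma 2(b), $w$ produces exactly the symbols written since the checkpoint.

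Concatenate the chosen drops and the current greedy word. Until the tracker gives up, this is a tie-free word within $5k$ of the input that produces everything written. So the output always lies in $S_{5k}(y)$. Each new checkpoint has smaller rank, so there are at most $s+1$ alarms.

*Accuracy.* If $d=3k$, an alarm has probability at most $e^{-k/\tau}$. If $d<3k$, the total weight in step 3 is at least $e^{k/\tau}$. So the tracker ever gives up with probability at most $nNe^{-k/\tau}\le\beta/2$.

*Privacy.* Let $Z\ge k+\sigma$, and compare the execution on $(y,Z)$ with the execution on $(y',Z-\sigma)$. Fix a transcript, meaning the alarm times and the choices made at them. It determines the checkpoints. Distances change by at most $\sigma$. Hence both $d-Z$ and $6k-Z-d(x)$ increase by amounts in $[0,2\sigma]$.

It follows that a step without an alarm becomes no less likely, and an alarm loses a factor of at most $e^{2\sigma/\tau}$. No weight decreases, and $1+W(x)$ grows by a factor of at most $e^{2\sigma/\tau}$.

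Let $P$ be the set of outcomes with positive weight in the second execution. In such an outcome, each variable is unchanged or holds one of at most $10kn$ integers. So $|P|\le N$. In both executions the total weight equals

$$(N-|P|)+\sum_{x\in P}(1+W(x)),$$

so it also grows by a factor of at most $e^{2\sigma/\tau}$.

Altogether, the transcript loses a factor of at most $e^{4\sigma(s+1)/\tau}=e^{4\Lambda\sigma}$, and the density of $Z$ loses $e^{\Lambda\sigma}$. A transcript of positive probability gives the same output in both executions, because the two greedy words keep the rank and are within $2k+1$.

Finally, (2) bounds the probability that $Z<k+\sigma$. On that event the output still lies in $S_{5k}(y)$. ∎

### 5.3 The explorers

Let $\rho\ge5$ be an integer. The explorer $E_\rho$ first makes three independent choices:

- a set $C$, uniformly from a smallest $8\rho$-consistent cover;
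- a time $T$, uniformly from $\{0,\dots,n\}$;
- $Z\in[3\rho,4\rho]$, with density proportional to $e^{-\Lambda z}$.

Let $d_t\in[0,\infty]$ be the distance from $y_{1..t}$ to the words of length $t$ in $C$. At time $t>T$ the explorer gives up. At time $t\le T$ it gives up with probability $\varphi(\Lambda(Z-d_t))$, and otherwise writes the last output of a nearest word in $C$.

**Lemma 6.** *For adjacent $y,y'$ and all $\gamma$,*

$$E_\rho(y)(\gamma)\le e^{3\Lambda\sigma}E_\rho(y')(\gamma)+4\Lambda\sigma e^{-\Lambda\rho}\,\mathbf 1[\gamma\in S_{4\rho}(y)].$$

*Moreover, $E_\rho(y')(\gamma)\ge e^{-8\mu\rho}/(4n)$ for all $\gamma\in S_\rho(y)$.*

*Proof.* The explorer continues only if $d_t<Z\le4\rho$. Since $C$ is prefix-closed and consistent, the symbols written so far are then the output of every word of $C$ within $4\rho$ of $y_{1..t}$. So the output lies in $S_{4\rho}(y)$.

Fix $C$, $T$ and $Z\le4\rho-\sigma$, and compare $(y,Z)$ with $(y',Z+\sigma)$. Each $Z-d_t$ increases by an amount in $[0,2\sigma]$. Continuing becomes no less likely. Giving up happens at most once and loses a factor of at most $e^{2\Lambda\sigma}$. The density loses $e^{\Lambda\sigma}$. The written symbols agree, since a word used for $y$ is within $Z+\sigma\le4\rho$ of $y'$. The event $Z>4\rho-\sigma$ is bounded by (2).

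Now let $b$ witness $\gamma\in S_\rho(y)$. With probability at least $e^{-8\mu\rho}/(n+1)$, we have $b\in C$ and $T=|b|$. On $y'$ we then have $d_t\le2\rho$ for $t\le T$. The explorer gives up early with probability at most $ne^{-\Lambda\rho}\le1/2$, and otherwise writes $\gamma$. ∎

### 5.4 The mixture

**Proposition 7.** *We have $\mathrm{err}(n,\epsilon,\beta)\le30k\Lambda/\epsilon$ for*

$$\Lambda=40\mu+(s(n,6k)+1)\ln(32nN/\beta).$$

*Proof.* Put $\sigma=\epsilon/(6\Lambda)$ and $\rho_j=5k\cdot4^{j-1}$. Let $J\ge1$ be least with $\rho_J\ge n$. Let $M_j=E_{\rho_j}$ for $0<j<J$, and let $M_J$ write a uniformly random word. The mechanism $M$ picks $j\in\{0,\dots,J\}$ with probability proportional to $(\beta/2)^j$ and runs $M_j$.

It runs the tracker with probability at least $1-\beta/2$. So it is $(5k/\sigma,\beta)$-accurate on $a$.

Take $j<J$ and $\rho=\rho_{j+1}$. By Lemmas 5 and 6, the additive term for $M_j$ vanishes outside $S_\rho(y)$ and is at most $4\Lambda\sigma e^{-\Lambda\rho/5}$. On $S_\rho(y)$ we have $M_{j+1}(y')(\gamma)\ge e^{-8\mu\rho}/(4n)$. This also holds when $j+1=J$, because $\mu\ge\ln|\Gamma|$. Since $\rho\ge5$ and $\Lambda-40\mu\ge\ln(32n/\beta)$, we obtain

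$$M_j(y)(\gamma)\le e^{5\Lambda\sigma}M_j(y')(\gamma)+\Lambda\sigma\,\frac\beta2\,M_{j+1}(y')(\gamma).$$

The component $M_J$ ignores its input. Summing with the mixture weights gives

$$M(y)(\gamma)\le(e^{5\Lambda\sigma}+\Lambda\sigma)M(y')(\gamma)\le e^{\epsilon}M(y')(\gamma).\qquad∎$$

Lemma 4 and $s(n,6k)\le6k\lambda(n)$ now give the error bound of Theorem 3.

### 5.5 Running time

To finish Theorem 3, we replace the rank by one that can be tabulated. Let $B=\lceil100kn^2/\beta\rceil$. Embed $\mathbb Z$ in the lexicographic order $\mathbb Q\times\{0,\dots,B-1\}$ by $z\mapsto(\lfloor z/B\rfloor,z\bmod B)$. Call the first coordinate the *cell*. Define forks and ranks over this order, with letters in different cells at infinite distance.

Lemma 2 remains true. The new rank of $\kappa_0$ is at most $s(n,r)$: it is witnessed by finitely many forks, whose cells can be laid side by side in $\mathbb Z$.

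Ranks are invariant under increasing bijections of the cells. Up to such bijections there are $O(B^{2k})$ pairs of configurations, and a fork is a path in the graph of these pairs. Dynamic programming therefore gives all ranks with $r\le8n$ in polynomial time. Two changes adapt the construction to the cells.

*Covers.* Since $n(2r+1)<B$, every $b\in\mathbb Z^n$ has a shift $\xi\in\{0,\dots,B-1\}$ that puts all $b_i+\xi$ farther than $r$ from $B\mathbb Z$. Let $C_{\xi,e}$ contain the tie-free words for which $\xi$ has this property and the record of $b+\xi$ agrees with $e$. Two such words within $r$ use the same cells after shifting, so the proof of Lemma 4 applies. The explorer picks $(\xi,e)$ uniformly. This adds $\ln B$ to our bound on $\mu$.

*Tracker.* Shift $y$ by a uniform $\xi\in\{0,\dots,B-1\}$, which leaves $S_\rho(y)$ unchanged. Begin each step by giving up with probability $\varphi(\Lambda(\mathrm{dist}(y_t,B\mathbb Z)-5k-Z))$. If the tracker continues, all integers within $5k$ of $y_t$ share a cell. So every use of Lemma 2(b) remains valid.

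In the privacy comparison, the new test costs a factor of at most $e^{2\Lambda\sigma}$, once. It adds at most $17kn/B+ne^{-\Lambda}\le\beta/2$ to the failure probability. Taking $\sigma=\epsilon/(8\Lambda)$ and halving $\beta$ compensates for both.

Finally, the components need only distances below $5k$ or below $4\rho<4n$. Each is the value of a minimax path problem. Its vertices consist of a time, a state, and the positions and values of the variables. Only values that close to the corresponding inputs matter, so there are polynomially many vertices. ∎

## 6 Large Rank Forces Large Error

**Theorem 8.** *For every comparison automaton, $\mathrm{err}(n,\epsilon,\beta)\ge\lambda(n)/(5\epsilon)-1/2$.*

*Proof.* Let $M$ be online, $\epsilon$-differentially private and $(\alpha,\beta)$-accurate, and let $h>2\alpha$. By Lemma 1(b), $M(hb)(\mathcal A(b))\ge3/4$ for every tie-free $b$ of length $n$. By (1), every $a$ within $r$ of such a $b$ satisfies

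$$M(ha)(\mathcal A(b))\ge\tfrac34e^{-\epsilon(hr+1)}.\tag{3}$$

Fix $r$ with $s=s(n,r)\ge1$. We build words $a$ and $b$ within $r$, with $b$ tie-free. After $i$ rounds, the rank at the end of $b$ will be at least $s-i$, and $M$ will write $\mathcal A(b)$ on the prefix $ha$ with probability at most $2^{-i}$.

For the next round, take a fork $(u,v)$ from $\kappa_0b$ whose two ends have rank at least $s-i-1$. Append $u$ to $a$. The words $\mathcal A(bu)$ and $\mathcal A(bv)$ are distinct extensions of $\mathcal A(b)$. Since $M$ is online, one of them has probability at most $2^{-i-1}$. Append the corresponding word to $b$.

After $s$ rounds, extend $b$ to a tie-free word of length $n$, and append the same letters to $a$. By (3),

$$\epsilon(hr+1)\ge s\ln2-\ln(4/3)\ge2s/5.$$

Let $h$ tend to $2\alpha$ and maximize over $r$. ∎

## 7 The Error Rate of an Output-Distinct Automaton Is Computable

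**Theorem 9.** *Let $\mathcal A$ be output-distinct, and fix $\beta$. As $n\to\infty$, uniformly in $\epsilon\in(0,1]$, the error $\mathrm{err}(n,\epsilon,\beta)$ is one of*

$$O(1/\epsilon),\qquad\Theta(\log n/\epsilon),\qquad\Theta(n^c/\epsilon)\ \text{ with }c\in\mathbb Q\cap(0,1].$$

*The case and $c$ are computable from $\mathcal A$.*

Forks force some values to be close, while long paths of strict comparisons force values apart. We measure this conflict with a max-plus automaton.

### 7.1 Types and chains

Order $\mathbb L=\mathbb Q\times\mathbb Q$ lexicographically. Call the coordinates *cell* and *offset*. An *automorphism* is a map $(p,z)\mapsto(f(p),f_p(z))$, where $f$ and all $f_p$ are increasing bijections of $\mathbb Q$.

The *shape* of a tuple of configurations over $\mathbb L$ records their states and defined variables. For any two stored values, it also records how they compare and whether they share a cell. Tuples of the same shape are related by an automorphism. If corresponding values lie in equal cells, the automorphism can be chosen to fix every cell.

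The *type* of a tie-free word $u$ from $\kappa$ over $\mathbb L$ is the shape of $(\kappa,\kappa u)$. The word may be empty.

**Definition 4.** A type is *forking* if two tie-free words $u,v$ from a common configuration both have that type and, for some $t\le\min(|u|,|v|)$:

- their outputs first differ at position $t$;
- $u_i$ and $v_i$ share a cell for all $i\le t$.

The types and the forking types are computable, by reachability in the finite graphs of shapes of pairs and triples. Let $L\ge1$ bound the lengths of shortest witnesses for all of them.

A *chain of size $m$* is the sequence $e_1\cdots e_{2m}$ of types of the factors in a factorization $u^1\cdots u^{2m}$ of a tie-free word over $\mathbb L$, where $e_2,e_4,\dots,e_{2m}$ are forking. Automorphisms let us glue any two types that agree on the shape of the shared configuration. So the chains form a computable regular language.

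Put $\kappa_i=\kappa_0u^1\cdots u^i$. The *graph* of the chain has a vertex $(i,x)$ for each variable $x$ defined in $\kappa_i$. Take two vertices in equal or consecutive layers whose values share a cell. If the values differ, draw an edge of weight $1$ from the smaller to the larger. If they are equal, draw edges of weight $0$ both ways.

This graph depends only on the types, and all its cycles have weight $0$. The *height* of the chain is the largest weight of a simple path. Let $F(H)$ be the supremum of the sizes of chains of height at most $H$.

**Lemma 10.** *One can compute $\theta\in(\mathbb Q\cap[1,\infty))\cup\{\infty\}$ with the following property. If $\theta=1$, then $F(H)=O(H)$. If $1<\theta<\infty$, then $F(H)=\Theta(H^\theta)$. If $\theta=\infty$, then $F(H)=\infty$ for some $H$.*

*Proof.* Assign each edge to the letter of its later layer. A set of edges is then a labelling of the chain over a finite alphabet. That the set forms a simple path is expressible in monadic second-order logic, so a finite automaton can check it [3]. Guessing the set and adding its weights gives a max-plus automaton for the height.

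Extend this automaton so that it maps each word that is not a chain to its length. Then $2F(H)\le\ell(H)\le\max\{H,2F(H)\}$, and the Fact applies. ∎

### 7.2 Long chains give large rank

**Lemma 11.** *If $F(H)\ge m$ and $n\ge2Lm$, then $s(n,r)\ge m$ for $r=(L+1)(H+2)$.*

*Proof.* By truncation, there is a chain of size $m$ and height at most $H$. Let $\mathrm{ht}(i,x)$ be the largest weight of a path ending at $(i,x)$. Call a configuration *$i$-normal* if it has the shape of $\kappa_i$ and each variable $x$ has offset $(L+1)(1+\mathrm{ht}(i,x))$.

Let $\kappa$ be $(i-1)$-normal, and let $u$ be a word of type $e_i$ from $\kappa$ with $|u|\le L$. We normalize $u$ as follows.

Within a cell, the offsets prescribed for the values of $\kappa$ and $\kappa u$ are ordered as these values are, by the definition of the edges. Distinct prescribed offsets differ by at least $L+1$. This leaves room to give the other letters of $u$ integer offsets in $[1,r]$, in the correct order. So some automorphism fixes $\kappa$ and all cells, puts all offsets of $u$ in $\{1,\dots,r\}$, and makes $\kappa u$ $i$-normal.

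Build a finite tree from $\kappa_0$. At odd $i$, attach a normalized witness of $e_i$. At even $i$, move a pair from Definition 4 to the current configuration, normalize its two words separately, and attach both.

Number the cells in the tree in increasing order, and send offset $z$ in the $j$th cell to $rj+z$. This embeds the tree in $\mathbb Z$. Every branching now begins with an $r$-fork. Every branch has $m$ branchings and length at most $n$. Backward induction with Lemma 2(a) gives $s(n,r)\ge m$. ∎

### 7.3 Short chains give small rank and small covers

Fix $r$, and put $g=2k+2$. For $0\le j<g$, the *$j$th grid* is the increasing map

$$\iota_j:\mathbb Z\to\mathbb L,\qquad\iota_j(z)=\big(\lfloor(z-jr)/(gr)\rfloor,\ z\big).$$

Two integers at distance at most $r$ lie in different cells for at most one grid. Each factor of a tie-free integer word has $g$ types, one per grid. Call a nonempty factor *forking* if one of these types is forking.

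Disjoint factors that are forking for one grid form a chain, together with the gaps before them. Its height is below $gr$, because a path stays in one cell. Hence:

$$\text{a tie-free word has at most }gF(gr)\text{ disjoint forking factors.}\tag{4}$$

**Lemma 12.** *Let $b,b'$ be tie-free words whose outputs first differ at $t$, with $b_{1..t}$ and $b'_{1..t}$ within $r$. Let $t_0<t$, and suppose that the suffixes of $b$ and $b'$ after position $t_0$ have the same $g$ types. Then these suffixes are forking.*

*Proof.* Neither word has halted before $t$ by writing $\sharp$, since then both would write $\sharp$ at $t$. By output distinction, they take the same transitions before $t$. So at each earlier time, a defined variable holds $b_i$ in one run and $b'_i$ in the other, for the same $i$.

Consider the pairs $(b_i,b'_i)$ stored at time $t_0$, those stored at time $t-1$, and $(b_t,b'_t)$. There are at most $2k+1$ of them, so some grid $\iota$ separates none.

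Let $\kappa,\kappa'$ be the images under $\iota$ of the two configurations at time $t_0$. Let $u$ be the image of the suffix of $b$. Define $v$ by

$$v_i=(\text{cell of }\iota(b_i),\ b'_i)\quad(t_0<i<t),\qquad v_i=\iota(b'_i)\quad(i\ge t).$$

Before $t$, the word $v$ takes from $\kappa'$ the same transitions as $b'$. Indeed, every value involved has the form $(\text{cell of }\iota(b_i),b'_i)$. If a guard requires position $i$ to be below position $i'$, then $b_i<b_{i'}$ and $b'_i<b'_{i'}$. So the lexicographic inequality holds too. Since the offsets are those of $b'$, there are no ties.

By the choice of grid, the configuration of $v$ at time $t-1$ is the image of that of $b'$. The same then holds at all later times. So $v$ has the same type as $u$. Also, $u$ and $v$ use the same cells through position $t$.

Finally, $\kappa$ and $\kappa'$ have the same shape and the same cells. An automorphism fixing every cell maps $\kappa'$ to $\kappa$. Applying it to $v$ gives the pair required by Definition 4. ∎

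**Lemma 13.** *Let $m=\min\{n,\ gF(gr)+1\}$. Then $s(n,r)=O(m)$ and $\ln\chi(n,r)=O(m\ln(en/m))$.*

*Proof.* Let $K$ be the number of $g$-tuples of types, and choose $D$ with $2^D>K$.

Suppose the rank at the end of a tie-free word is at least $D+j$. Unfolding Definition 3 to depth $D$ gives $2^D$ extensions, each ending with rank at least $j$. Any two of them are within $r$ through their first output difference. Two have the same types, so Lemma 12 makes them forking. Follow one of these and repeat. This produces $\lfloor s(n,r)/D\rfloor$ disjoint forking factors, and (4) gives the first bound.

For the second bound, take a tie-free word $b$ of length $n$. Put $t_0=0$, and let $t_i$ be least such that $b_{t_{i-1}+1..t_i}$ is forking, for as long as this exists. By (4), there are at most $m$ such *cuts* $t_1,t_2,\dots$. Deleting the cut positions leaves *pieces*, none of which is forking. The *signature* of $b$ consists of the cuts, the outputs at the cuts, and the $g$ types of each piece. The number of signatures is at most

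$$\sum_{i\le m}\binom ni(K|\Gamma|)^{i+1}\le(en/m)^m(K|\Gamma|)^{m+1}.$$

The prefixes of the words with a given signature form an $r$-consistent set. Otherwise two such words would be within $r$ through their first output difference. That position is not a cut, so it lies in a piece. Lemma 12, applied to both words truncated at the end of that piece, would make the piece forking. ∎

### 7.4 Constant versus logarithmic error

Call a transition *guarded* if its guard is nonempty.

**Lemma 14.** *Fix $\beta$. If tie-free words take a bounded number of guarded transitions, the error is $O(1/\epsilon)$. Otherwise it is $\Omega(\log n/\epsilon)$. The condition is decidable.*

*Proof.* Tie-free runs correspond to paths in the finite graph of states and orderings of the variables. The number is unbounded exactly when a reachable cycle of this graph contains a guarded transition. This is decidable.

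Suppose the number is bounded. A state with an unguarded transition has no other transition. So after some constant $n_0$ steps, every tie-free run has halted or is in an unguarded cycle. Add Laplace noise of scale $n_0/\epsilon$ to the first $n_0$ inputs and run $\mathcal A$. Almost surely the noisy values are distinct, and then they determine the whole output. This mechanism is private, with error $O(1/\epsilon)$.

Otherwise, some tie-free word of length $n$ takes $m=\Omega(n)$ guarded transitions. Its dependency graph [5] has an edge $i\to j$ whenever a guard on the run requires $b_i<b_j$. Consider integer solutions $b$ of these constraints. Call an edge *tight* if $b_j=b_i+1$.

If some edge leaves a connected component of the tight edges, shift that component so as to shorten the edge, until a new edge becomes tight. Repeating this gives a solution whose tight edges connect each component of the dependency graph. There are at least $m$ non-isolated vertices, hence at least $m/2$ tight edges. So at least $m/(2k)$ positions $t$ are the later endpoint of a tight edge.

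Apply Lemma 1(c) to obtain a tie-free word $a$. Along tight edges, its values differ by at most $2k+1$. For each such $t$, replace $a_t$ by an unstored integer on the other side of the compared value and within $k$ of it. Continue with the greedy word for the rest of $a$. The result is tie-free and within $3k+1$ of $a$. By output distinction, its output first differs from $\mathcal A(a)$ at $t$.

These outputs are distinct. Summing (3) over them gives $\epsilon((3k+1)h+1)\ge\ln(3m/(8k))$ for every $h>2\alpha$. ∎

*Proof of Theorem 9.* Compute $\theta$, and put $c=1-1/\theta$.

If $\theta>1$, apply Lemma 11 with $m=\lfloor n/(2L)\rfloor$ and $H=O(m^{1/\theta})$, where $H$ is constant if $\theta=\infty$. This gives $\lambda(n)=\Omega(n^c)$. By Theorem 8, the error is $\Omega(n^c/\epsilon)$.

If $\theta<\infty$, then $m=O(r^\theta)$ in Lemma 13, so $s(n,6k)=O(1)$. For $\theta>1$, use $\ln(ez)\le z^c/c$ for $z\ge1$ to get

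$$\ln\chi(n,r)=O(m^{1/\theta}n^c)=O(rn^c).$$

Proposition 7 then gives error $O(n^c/\epsilon)$. For $\theta=1$ we have $\ln\chi(n,r)=O(r\log n)$. Proposition 7 gives error $O(\log n/\epsilon)$, and Lemma 14 separates the first two cases.

If $\theta=\infty$, draw $\nu\in\mathbb R^n$ in advance with density proportional to $e^{-\epsilon\|\nu\|}$ [11], and run $\mathcal A$ on $a+\nu$. This is online and $\epsilon$-differentially private. Since $\mathbb E\|\nu\|=n/\epsilon$, the error is $O(n/\epsilon)$. ∎

## 8 Every Rational Exponent Occurs

**Theorem 15.** *For every rational $c\in(0,1]$, some output-distinct comparison automaton has error $\Theta(n^c/\epsilon)$ for fixed $\beta$.*

*Proof.* By Theorems 3, 8 and 9, it suffices to achieve $\lambda(n)=\Theta(n^c)$. For $c=1$, store the first input and report how each later input compares with it. Then $s(n,2)\ge n-1$.

Let $c=1-q/p$ with $1\le q<p$. For $1\le j\le p$, let $I_j\subseteq\{1,\dots,p\}$ consist of $q$ cyclically consecutive numbers starting at $j$. Each number lies in exactly $q$ of these sets.

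*The automaton.* It reads $\mathsf{lo}$, then $\mathsf{hi}\ge\mathsf{lo}$, and then the description of a tree of depth $p$ in depth-first order. Each node carries $p$ intervals. Those of the current node at level $i$ are $[l_{j,i},h_{j,i}]$, and those of the root all equal $[\mathsf{lo},\mathsf{hi}]$.

To open a node at level $i$, the automaton reads its endpoints one at a time and checks

$$A_j\le l_{j,i}\le h_{j,i}<h_{j,i-1}\qquad(1\le j\le p).$$

Here $A_j$ is the previous value of $h_{j,i}$ if $i\in I_j$ and the node is not a first child. Otherwise $A_j=l_{j,i-1}$. These steps output $0$, and a failed check halts.

After each leaf come $p$ *bit steps*. A bit step outputs $0$ if $\mathsf{in}<\mathsf{lo}$, outputs $1$ if $\mathsf{in}\ge\mathsf{lo}\wedge\mathsf{in}\ge\mathsf{hi}$, and halts otherwise. The first bit has no further effect. If $i-1$ of the other bits are $1$, the automaton opens the next sibling at level $i$, followed by first children down to level $p$.

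*Upper bound on $\lambda$.* On a tie-free word, let $P(v)$ count the level-$p$ leaves below a node $v$. Let $W_j(v)\ge1$ be the length of its $j$th interval. We claim that $P(v)\le\prod_jW_j(v)^{1/q}$. This is clear at leaves.

Let $v$ have children $v'$ at level $i$. Their intervals lie inside those of $v$, and are disjoint for the $q$ indices $j$ with $i\in I_j$. By induction and Hölder's inequality,

$$P(v)\le\sum_{v'}\prod_jW_j(v')^{1/q}\le\prod_{j:\,i\notin I_j}W_j(v)^{1/q}\prod_{j:\,i\in I_j}\Big(\sum_{v'}W_j(v')\Big)^{1/q},$$

which proves the claim. A tie-free run therefore halts within $O((\mathsf{hi}-\mathsf{lo})^{p/q})$ steps.

If $s(n,r)\ge2$, neither side of an optimal first fork halts. So that fork ends in a bit step. As in Example 2, one side has $\mathsf{hi}-\mathsf{lo}\le2r$. Thus $s(n,r)=O(\min\{n,r^{p/q}\})$ and $\lambda(n)=O(n^c)$.

*Lower bound on $\lambda$.* The complete $m$-ary tree can be described with strict inequalities and $\mathsf{hi}-\mathsf{lo}=O(m^q)$. Indeed, for each $j$ only $q$ levels need disjoint siblings. Lemma 1(c) makes the description tie-free.

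At the first bit step after each leaf, the inputs $\mathsf{lo}-1$ and $\mathsf{hi}+1$ form a fork whose two sides reach the same configuration. So $s(n,r)\ge m^p$ with $r=O(m^q)$, once $n$ exceeds a constant multiple of $m^p$. Hence $\lambda(n)=\Omega(n^c)$. ∎

## 9 Related Work

**Verification.** DiP automata, output distinction and dependency graphs come from [4, 5]. Farzan, Li, Nikolov and Nittoor [8] study decision procedures through couplings. Other procedures check accuracy [1], or privacy under Gaussian noise [2], for programs with finitely many inputs. All of these analyze a given mechanism. Theorems 8 and 9 quantify over all online mechanisms.

**Synthesis.** Smith and Albarghouthi [15] use type-directed search. Roy, Hsu and Albarghouthi [14] fill in the noise parameters of a sketch. Finkbeiner and Scheerer [9] insert noise into stream monitors. Closest to our aim is DPGen [16], which takes noise-free code and optimizes the placement and scale of noise. These systems accept richer languages than ours. They do not compare their output with the best possible mechanism.

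**Techniques.** The rank is modelled on Littlestone's mistake trees [12]. Theorem 8 is a sequential form of the packing argument [11]. The tracker combines the Sparse Vector Technique [7] with a truncated exponential mechanism [13]. Paying for privacy only when a potential falls is the idea behind private multiplicative weights [10].

Mixing with a uniform output to remove an additive privacy defect is folklore. That alone would require a defect of order $|\Gamma|^{-n}$. The explorers bridge the gap one scale at a time.

Rationality and computability of the exponent rest on [6], where the Fact is used to bound the running time of size-change programs. The phenomenon of fractional growth exponents also comes from that work. The new step here is the reduction from optimal private error to such a growth problem.

## 10 Discussion

**The model.** DiP automata also have non-input states, which supply constants. Feeding those constants in as stream entries transfers our upper bounds, with the thresholds also perturbed by at most $\alpha$. Our lower bounds treat every entry as private and unrestricted. Real-valued outputs are not covered. The mechanisms we build are not themselves DiP automata, and their memory grows with $n$.

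**Output distinction.** Sections 5 and 6 do not use it. In Section 7 it is used in Lemmas 12 and 14. Without it, two runs may take different transitions long before their outputs differ, and the proof of Lemma 12 fails.

**Pure and approximate privacy.** Take $\sigma=\epsilon/(5\Lambda)$, and require also $\Lambda\ge\ln(4/\delta)$. The proof of Lemma 5 then shows that the tracker alone is $(\epsilon,\delta)$-differentially private. For an output-distinct automaton with $c<1$, we have $s(n,6k)=O(1)$, so its error is $O(\log(n/(\beta\delta))/\epsilon)$. Every such automaton with $0<c<1$ therefore separates pure from approximate privacy by a polynomial factor when $\delta=1/\mathrm{poly}(n)$.

## 11 Conclusions

We determined the cost of making a comparison automaton private online, up to a logarithmic factor and an additive $O(\log n/\epsilon)$ term. For output-distinct automata, the growth rate of that cost is computable, and every rational exponent in $(0,1]$ appears. It remains open whether the rate is computable without output distinction. We also leave open the complexity of computing the exponent, and whether a constant number of real variables suffices to attain the optimal error.
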